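# Linear statistics at the edge of β-random matrices: where the cumulant path to large deviations ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a_i$ be the Airy$_\beta$ point process and let $\mathsf L=t\sum_i(u+t^{-2/3}a_i)_+^\gamma$, $\gamma>1/2$, be the linear statistics of a monomial soft wall. Krajenbrink and Le Doussal proposed that at large $t$ every cumulant of $\mathsf L$ behaves as $t^2k_n(u)$, with $k_n$ explicit. Assuming $\gamma\ge1$ or $\beta\ge1$, we determine exactly how far this holds. For $n\ge3$ we prove that *(i)* the formula is true if $n<2+\gamma+2/\beta$, and *(ii)* it is false otherwise. The obstruction is an oscillating term of order $t^{n-\gamma-2/\beta}$, whose amplitude and phase we compute. For the linear wall at $\beta=2$, the formula already fails at the fourth cumulant. The large deviation rate function is not contradicted. The main tool is a harmonic expansion of the resolvent correlations of Airy$_\beta$, valid for all $\beta>0$.

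---

Sums of a function over the eigenvalues of a random matrix, called linear statistics, arise in quantum transport, trapped Fermi gases and stochastic growth. Their large deviations can often be computed from a Coulomb gas, and their cumulants are then read off from the Taylor series of the rate function. For smooth enough functions, the resulting scaling of the cumulants is a theorem in several ensembles [5,6]. In this Letter we find the exact order at which this procedure breaks down for a gas pushed at its edge by a wall with a kink.

Let $a_1>a_2>\dots$ be the Airy$_\beta$ process. Fix $u>0$ and $\gamma>1/2$, and set
$$b_i=-t^{-2/3}a_i,\qquad X=\sum_i(u-b_i)_+^\gamma,\qquad \mathsf L=tX .$$
Krajenbrink and Le Doussal [1] obtained the rate function of $\mathbb E e^{-\mathsf L}$ along four paths. One of them sums the cumulants, using the formula
$$\lim_{t\to\infty}\frac{\mathbb E[\mathsf L^n]^c}{t^2}=k_n(u):=\frac\beta4\Big(\frac4{\beta\pi}\Big)^n\partial_u^{n-3}f(u)^n,\qquad f(u)=\frac{\sqrt\pi\,\Gamma(\gamma+1)}{2\,\Gamma(\gamma+\frac12)}u^{\gamma-\frac12}.\tag{1}$$
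This formula comes from a formal expansion in $t$ at $\beta=2$ [2], and was conjectured in [1] for all $\beta$.

The rate function of the linear wall was proved by Tsai [3], and a large deviation principle for the whole process, at integer $\beta$, by Zhong [4]. Neither result controls derivatives at zero coupling. Recent work for general $\beta$ gives the Gaussian limit [7] and the cumulants of the counting function [8].

Oscillating corrections to the correlations of one-dimensional fluids were predicted by Haldane [9]. They were computed for the mean density at even $\beta$ in [10], and non-sharp decay bounds for Sine$_\beta$ correlations appear in [11]. To our knowledge, their effect on (1) has not been noticed.

*Main result.* We obtain the predicted term and the competing one together.

**Theorem 1.** *Let $\beta>0$ and $\gamma>1/2$, with $\gamma\ge1$ or $\beta\ge1$. Fix $u>0$ and $n\ge3$. As $t\to\infty$,*
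$$\mathbb E[\mathsf L^n]^c=t^2\big(k_n(u)+o(1)\big)+\frac{\mathcal A_n\,(tu^\gamma)^n}{(tu^{3/2})^{\gamma+2/\beta}}\Big[\cos\Big(\tfrac43tu^{3/2}+\tfrac\pi\beta+\tfrac\pi2(n-1-\gamma)\Big)+o(1)\Big],\tag{2}$$
*where*
$$\mathcal A_n=\frac{n\,\omega^{n-1}\,\Gamma(1+\gamma)\,\Gamma(1+2/\beta)}{\pi\,2^{\gamma+6/\beta}},\qquad \omega=\frac{2\,\Gamma(\gamma)}{\beta\sqrt\pi\,\Gamma(\gamma+\frac12)}.$$
*In particular, (1) holds if and only if*
$$n<2+\gamma+\frac2\beta .$$

At equality, the ratio in (1) oscillates without converging. Beyond it, the ratio is unbounded in both directions. The lower bound contained in (2) also excludes any estimate $|\mathbb E[\mathsf L^n]^c|\le C_nt^{an+b}$ with $a<1$ for all $n$.

The mechanism can be described heuristically. The mean density has a Friedel oscillation of relative size $t^{-2/\beta}$, which the kink picks up with weight $t^{-\gamma}$. A weak tilt $e^{xX}$ displaces the gas and shifts the phase of this oscillation by $\omega u^\gamma x$. The resulting small term in $\log\mathbb Ee^{xX}$ keeps its size under differentiation in $x$, whereas the $n$-th derivative of the smooth term is of order $t^{2-n}$. For a step function at $\beta=2$, a similar phase shift is familiar from Painlevé II asymptotics [12].

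*Harmonic expansion.* Define
$$\Delta(b)=\#\{b_i\le b\}-\frac{2t}{3\pi}b_+^{3/2},\qquad \xi(z)=\int_{-1}^\infty\frac{\Delta(b)\,db}{(b-z)^2},\qquad \zeta(w)=w\,\xi(u+w),\qquad \tau=\tfrac23u^{3/2}.$$
Thus $\zeta(w)$ measures the fluctuation of the resolvent at distance $|w|$ from the kink. Given a large constant $A$, call $w$ *admissible* if
$$t^{-A}\le|w|\le A,\qquad \operatorname{dist}(w,[-3,\infty))\ge|w|/A.$$
A *moment of degree $n$* is a function $M(u)=\mathbb E\prod_{j\le n}\zeta(w_j)$ with admissible points $w_j$.

**Theorem 2.** *Let $\beta>0$. Each moment has harmonics $M^{(q)}$, $q\in\mathbb Z$, such that for all $j$, $K$ and $\varepsilon>0$,*
$$M=\sum_{|q|\le K}e^{2iqt\tau}M^{(q)}+O(t^{-2K^2/\beta}),\qquad \partial_u^jM^{(q)}=O(t^{\varepsilon-2q^2/\beta}).$$
*The bounds are uniform in the admissible points and for $u$ in compact subsets of $(\frac12,2)$.*

Four methods each supply one part of the proofs. The details are in the Supplementary Material.

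*SAO method.* For the stochastic Airy operator (SAO) [13], varying $u$ amounts to moving the boundary. An equation in the boundary angle, in the spirit of [14], shows that only the frequencies $2qt$ occur. As in [8], we use that the noise vanishes at the Dirichlet angle.

*Coulomb gas method.* The loop equations [16,17] bound the size of each harmonic. We insert an imaginary charge spread over all scales, an idea borrowed from McBryan and Spencer [15].

*Cumulant method.* The zeroth harmonics satisfy the loop equations on their own. Their leading terms are the classical planar correlators [18], which produce $k_n$.

*Amplitude of the oscillation.* The mean of a ratio of characteristic polynomials satisfies a linear equation of the type studied in [17,19]. On the first harmonic it reduces to Kummer's equation, which yields the nonzero constant $\Gamma(1+2/\beta)$.

*Linear wall.* The case $\gamma=1$, $\beta=2$ is the one associated with the lower tail of the Kardar–Parisi–Zhang equation. There (1) holds for $n=3$, but
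$$\frac{\mathbb E[\mathsf L^4]^c}{t^2}=\frac{16u}{\pi^4}\Big(1+\frac18\sin\big(\tfrac43tu^{3/2}\big)\Big)+o(1),\qquad \frac{\mathbb E[\mathsf L^5]^c}{t^3}=\frac{5u^2}{\pi^5}\cos\big(\tfrac43tu^{3/2}\big)+o(1).$$
Since the rate function is correct in this case [3], the limit $t\to\infty$ does not commute with differentiation at zero coupling. For the same wall, the first failure occurs at $n=5$ for $\beta=1$ and at $n=4$ for $\beta=4$.

In conclusion, when $\gamma\ge1$ or $\beta\ge1$, the conjectured formula gives exactly the cumulants of order below $2+\gamma+2/\beta$. When $\gamma$ and $\beta$ are both less than $1$, our proof gives (2) with an additional error $O(t^{n(1-\gamma)+\varepsilon})$, and we do not determine the threshold throughout that range.

---

# Supplementary Material

## 1. Mathematical preliminaries

### 1.1 Conventions

The variable $u$ lies in a compact subset of $(\frac12,2)$. We write
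$$z=u+w,\qquad z_j=u+w_j,\qquad m(z)=-\sqrt{-z},\qquad c_\beta=\tfrac2\beta-1,\qquad \delta=t^{-1+\epsilon},$$
where the small constant $\epsilon>0$ is chosen in each argument. Estimates are uniform in the admissible points and are asserted for every $A$. Constants may depend on $A$ and on the number of points.

- $U\prec B$, or $U=O_\prec(B)$, means $|U|\le C_\varepsilon t^\varepsilon B$ for every $\varepsilon>0$. For random $U$ the bound is in every $L^p$, $p<\infty$.
- A quantity is *negligible* if it is $O(t^{-K})$ for every $K$. The sign $\approx$ denotes equality up to negligible terms.
- A *symbol of size $B$* is a function whose $u$-derivatives of all orders are $\prec B$. The default size is $1$. A *cutoff* is a compactly supported symbol.
- An *average* is an integral of $\zeta$ over admissible points, with symbol coefficients of total weight $\prec1$. By Cauchy's formula, $w^{k+1}\xi^{(k)}(z)$ is an average over points of modulus comparable to $|w|$.
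- The *exponent* of a family of quantities is the infimum of the $\theta$ for which they are $O(t^\theta)$, for every $A$ and every cutoff.

We use the following observation three times. Suppose that $\theta^*=\sup_{n\ge0}\theta_n<\infty$. Then, by induction on $n$,
$$\theta_n\le\max\big(\theta,\ \max_{k<n}\theta_k,\ \theta^*-\epsilon\big)\ \text{ for all } n\quad\Longrightarrow\quad\theta^*\le\theta.\tag{3}$$

### 1.2 Results used from the literature

Let $\lambda_1>\dots>\lambda_N$ have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\beta N\sum\lambda_i^2/4}$.

**(a)** The variables $N^{2/3}(2-\lambda_i)$ converge jointly in law to the eigenvalues $-a_i$ of $-\partial_y^2+y+\frac2{\sqrt\beta}B'(y)$ on $(0,\infty)$ with Dirichlet condition [13]. This operator is in the limit point case at infinity [21].

**(b)** Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For $0<y\le y_0$ and $|E|\le2+y$,
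$$\Big\|\sum_i\frac1{\lambda_i-E-iy}-Nm_{\rm sc}(E+iy)\Big\|_p\le \frac{C_p}y.$$
Also, $\mathbb P(\lambda_1>2+xN^{-2/3})\le Ce^{-cx^{3/4}}$ for $0\le x\le N^{2/3}$. These are Theorem 1.1, Remark 1.3 and Corollary 1.6 of [20].

At finite $N$ put $h_N=(t/N)^{2/3}$, $b_i=(2-\lambda_i)/h_N$ and $s_N(z)=\sum_i(b_i-z)^{-1}-Nh_N$.

**Lemma 1.** *Off the real axis, $s_N$ converges in law, with all moments, to*
$$s(z)=tm(z)+\int_{\mathbb R}\frac{\Delta(b)\,db}{(b-z)^2},\qquad s'(z)=\sum_i(b_i-z)^{-2}.$$
*On bounded sets, $\|s(z)\|_p\le C_pt/|\operatorname{Im}z|$. Outside an event of negligible probability, $s=tm+\xi$. Finally, $\zeta(w)\prec1$, even without the lower bound on $|w|$.*

*Proof.* First take $t=1$. By (b), the Herglotz functions $s_N$ are bounded in $L^p$ at $z=i$, hence locally uniformly off the axis. By (a), any subsequential limit $s$ has spectral measure $\sum\delta_{b_i}$. It satisfies $\|s-m\|_p\le C_p/\operatorname{Im}z$ in the first quadrant, so it has no linear term.

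Summing $\arctan(1/x)=x/(1+x^2)+O(1/(1+x^2))$ over the points gives Pleijel's inequality: for $\operatorname{Re}z_0=0$ and $\operatorname{Re}z_1=b$,
$$\Big|\#\{0<b_i\le b\}-\frac1\pi\operatorname{Im}\int_{z_0}^{z_1}s\Big|\le C\sum_{j=0,1}\operatorname{Im}z_j\,|s(z_j)|.$$
Take $z_0=i$, $z_1=b+i/(1+b)$, and a rectangular path of height $1+b$. Use also $\#\{b_i\le0\}\le(1+b_1^2)\operatorname{Im}s(i)$ and the tail bound in (b). We find that $\|\Delta(b)\|_p\le C_p\log(2+b)$ for $b\ge0$, and that this norm decays faster than any power as $b\to-\infty$.

The integral in the statement therefore converges. It has the same derivative as $s-m$, and both tend to $0$ in probability at $i\infty$, so they coincide. The remaining claims follow on replacing $b$ by $t^{2/3}b$. ∎

### 1.3 Loop equation

Let $\mathcal D_z=\sum_i(b_i-z)^{-1}\partial_{b_i}$. Integration by parts gives
$$\mathbb E\big[\big(s(z)^2+c_\beta s'(z)+t^2z\big)F\big]=\tfrac2\beta\,\mathbb E[\mathcal D_zF].\tag{4}$$
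At finite $N$ the bracket contains one more term, $Nh_N^2z\,s_N(z)$, which vanishes in the limit. In terms of divided differences, $\mathcal D_zs(z')=-s[z,z',z']$.

With $m_j=m(z_j)$, define
$$\mu(w)=-\frac{c_\beta w}{4z},\qquad W_2(z_1,z_2)=\frac1{2\beta\,m_1m_2(m_1+m_2)^2}.$$

**Lemma 2.** *Let $F$ be a polynomial in the $\zeta(w_j)$, possibly multiplied by $e^{iY}$ with $Y$ a real linear combination of them of total weight $\prec1$. Write $\zeta=\zeta(w)$, $m=m(z)$ and $F_j=\partial F/\partial\zeta(w_j)$. Then*
$$\mathbb E[\zeta F]\approx\frac{\partial_u\mathbb EF}{\beta tm}+\mu(w)\,\mathbb EF+\sum_jww_jW_2(z,z_j)\,\mathbb EF_j+\frac1{twm}\mathbb E\Big[\big(\tilde\zeta-\tfrac12\zeta^2\big)F+\sum_j\tilde\zeta_jF_j\Big].\tag{5}$$
*Here $\mu$ and $ww_jW_2$ are symbols. The variable $\tilde\zeta$ is an average at scale $|w|$, and $\tilde\zeta_j$ is an average at the scales $|w|$ and $|w_j|$. Sums over $j$ may be replaced by integrals.*

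*Proof.* Insert $s=tm+\xi$ in (4), multiply by $w/(2tm)$, and use $\partial_u\zeta(w_j)=w_j\xi'(z_j)$. This gives (5), with $\tilde\zeta=-\frac12c_\beta w^2\xi'(z)$ and
$$-\beta\tilde\zeta_j=w^2w_j\,\xi[z,z_j,z_j]+ww_j\xi'(z_j)=\frac{ww_j\zeta(w)-w^2\zeta(w_j)}{(w-w_j)^2}-\frac{w}{w-w_j}\,w_j^2\xi'(z_j).$$

If $|w-w_j|\ge|w|/4A$, the coefficients on the right are bounded. In that case $ww_jW_2$ is a symbol, because $(m+m_j)^{-1}=(m_j-m)/(w-w_j)$. Otherwise $m+m_j$ is bounded away from zero, and we apply Cauchy's formula on the circle of radius $|w|/2A$ about $w$.

The substitution $s=tm+\xi$ causes a negligible error when all imaginary parts exceed $t^{-K}$ in modulus. Since $K$ is arbitrary, admissible points near the negative axis are reached by continuity. ∎

## 2. Details for the Section "SAO method"

**Lemma 3.** *Fix $\epsilon_0\in(0,1)$. If $|\nu|\le A$ and $\operatorname{dist}(\nu,2\mathbb Z)\ge t^{-1+\epsilon_0}$, then for every moment $M$ and every cutoff $\eta$,*
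$$\int\eta\,M\,e^{-i\nu t\tau}\,d\tau\approx0 .$$

*Proof.* Take $\epsilon=\epsilon_0/4$.

*Step 1: the diffusion.* By (a), after rescaling and reflection, the $b_i-u$ are distributed as the Dirichlet eigenvalues $e_i(u)$ of
$$-t^{-2}\partial_r^2-r+\tfrac2{t\sqrt\beta}B'(r)\quad\text{on }(-\infty,u).$$
We use the same noise for all $u$. For nonreal $w$, let $\psi(r,w)$ be the solution at energy $w$ that is square integrable at $-\infty$, and let $P=\psi'/(t\sqrt u\,\psi)$ at $r=u$. Then $P$ is adapted, $-P$ is Herglotz in $w$, and
$$dP=-\Big[t\sqrt u\,(1+P^2)+\frac{tw}{\sqrt u}+\frac P{2u}\Big]du+\frac{2\,dB}{\sqrt{\beta u}}.\tag{6}$$

Differentiating $\psi(u,e_i(u))=0$ shows that $-\partial_ue_i$ is the residue of $\psi'/\psi$ at $e_i$. Hence $\partial_u\sum_i(w-e_i)^{-2}=-\partial_w^2(\psi'/\psi)$. We may therefore normalize $\psi$ so that $\partial_w^2\log\psi=-\sum_i(w-e_i(u))^{-2}$ for all $u$. Set
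$$\ell=\log\psi+\log(\cos\vartheta+P\sin\vartheta),\qquad Z=w^2\partial_w^2\ell,\qquad Q=tw\,\partial_\vartheta\ell .$$
Both $Z$ and $Q$ are $\pi$-periodic in $\vartheta$. At $\vartheta=0$, the field $Z$ has the law of $-w^2s'(u+w)$.

We have $\partial_\vartheta^2\ell=-1-(\partial_\vartheta\ell)^2$. In Stratonovich form, (6) gives
$$d\ell=t\sqrt u\,\partial_\vartheta\ell\,du+\frac{\sin\vartheta}{\sqrt u}(\cos\vartheta-\sin\vartheta\,\partial_\vartheta\ell)\circ\Big(\frac{2\,dB}{\sqrt\beta}-tw\,du\Big)-\frac{\sin\vartheta}{2u}(\sin\vartheta+\cos\vartheta\,\partial_\vartheta\ell)\,du.\tag{7}$$

*Step 2: a priori bounds.* At $w=i/t$, let $G=|\operatorname{Im}P|/(1+|P|^2)$ and $H=\operatorname{Re}P/(1+|P|^2)$. Itô's formula gives
$$dG=\Big[\frac{u^{-1/2}}{1+|P|^2}+O(G)\Big]du+O(G)\,dB,$$
$$dH=\Big[t\sqrt u\Big(1-\frac2{1+|P|^2}\Big)+O(1)\Big]du+O(1)\,dB.$$
Since $H$ is bounded, the second equation shows that the event
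$$\Omega=\Big\{\int_{1/4}^{1/2}\frac{du}{1+|P|^2}\ge c_0\Big\}$$
has negligible complement for some constant $c_0>0$. Solve the first equation by variation of constants. On $\Omega$, the supremum of $1/G$ over $[\frac12,2]$ is then controlled by stochastic exponentials with bounded coefficients, so all its moments are bounded.

Replacing $P$ by $\partial_\vartheta\ell$ leaves $G$ unchanged, so $|\partial_\vartheta\ell|\le1/G$ at $w=i/t$. The Schwarz–Pick inequality then gives $|Q(w)|\le C(1+t|w|)^2/G$ for small admissible $w$.

Moreover, $\log(\cos\vartheta+P\sin\vartheta)$ has bounded imaginary part in each half-plane, so $Z-Z|_{\vartheta=0}=O(1)$. Consequently, on $\Omega$,
$$Z(w),\ Q(w),\ tw\ \prec\ t^{2\epsilon}\qquad\text{for admissible }|w|\le A\delta.\tag{8}$$

*Step 3: non-stationary phase.* Let $F$ be a product of $d$ factors from (8), and write $\langle F\rangle=\mathbb E[1_\Omega F]$.

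The term $tw\,du$ in (7) contributes a multiple of $w^2\partial_w^2Q$ to $dZ$, and a quadratic form in $(Q,tw)$ to $dQ$. Apart from the rotation $t\sqrt u\,\partial_\vartheta$, the other terms act as multiples of $\sin\vartheta\,\partial_\vartheta$, plus terms linear in $(Q,tw)$. The event $\Omega$ depends only on the noise before $u=\frac12$. Itô's formula therefore yields, for $u>\frac12$,
$$(\partial_\tau-t\partial_\vartheta)\langle F\rangle=\sum c(u,\vartheta)\,(\sin\vartheta\,\partial_\vartheta)^k\langle F'\rangle .\tag{9}$$
The sum is finite, $k\le2$, and the coefficients are smooth and independent of $t$. Each $F'$ is a Cauchy average of products of at most $d+1$ factors.

For symbols $g_1(\tau,\vartheta)$ and $g_0(\tau)$, compactly supported in $\tau$, put
$$I(F;g_1,g_0)=\int e^{-i\nu t\tau}\Big[\int_0^\pi g_1\langle F\rangle\,d\vartheta+g_0\langle F\rangle|_{\vartheta=0}\Big]d\tau .$$
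Solve $(\partial_\vartheta+i\nu)\varphi=g_1$ with $\varphi|_{\vartheta=0}-\varphi|_{\vartheta=\pi}=g_0$. The only denominator is $1-e^{-i\pi\nu}$, so $\varphi$ is a symbol of size $t^{1-\epsilon_0}$ in both variables.

Multiply (9) by $e^{-i\nu t\tau}\varphi$ and integrate by parts. The left side becomes $tI(F;g_1,g_0)-I(F;\partial_\tau\varphi,0)$. The right side has no boundary terms, because $\sin\vartheta$ vanishes at both ends.

Thus $I(F;g_1,g_0)$ equals $t^{-\epsilon_0}$ times a sum of expressions of the same kind with at most $d+1$ factors. After $K$ iterations, (8) bounds it by $O_\prec(t^{2\epsilon(d+K)-K\epsilon_0})$. Hence it is negligible.

*Step 4: general moments.* Let $\theta_n\le0$ be the exponent of the integrals in the lemma for moments of degree $n$. Clearly $\theta_0=-\infty$.

If some $|w_j|\ge\delta$, apply (5) at that point and integrate the $u$-derivative by parts. The resulting exponent is at most $\max(\max_{k<n}\theta_k,\theta^*-\epsilon)$.

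Otherwise, let $w_j^*=\pm i\delta$ lie in the same half-plane as $w_j$, and set
$$d_j=\zeta(w_j)-\frac{w_j}{w_j^*}\zeta(w_j^*)=w_j\int_{w_j^*}^{w_j}\xi'(u+w)\,dw .$$
Since $\xi'\approx s'-tm'$, each $d_j$ is a symbol plus an integral of $Z|_{\vartheta=0}$ of bounded total weight. By Step 3, $\mathbb E\prod d_j$ contributes negligibly. Every term of $\prod\zeta(w_j)-\prod d_j$ has degree $n$ and contains a point of modulus $\delta$, so it falls under the first case.

Now (3) gives $\theta^*=-\infty$. ∎

## 3. Details for the Section "Coulomb gas method"

### 3.1 Insertion of an imaginary charge

Let $Y=\int\zeta\,d\varpi$ be a real average over points with $|w|\ge\delta$. Define
$$\mu_Y=\int\mu\,d\varpi,\qquad \sigma_Y^2=\iint ww'W_2\,d\varpi\,d\varpi,\qquad T_Y=\int\frac{d\varpi}{\beta m}.$$
In both applications below these numbers are real and $O(\log t)$, and we assume this. For a product $F$ of $n$ factors $\zeta(w_j)$ and bounded real $\alpha$, let
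$$\Phi_F(\alpha)=e^{\alpha^2\sigma_Y^2/2-i\alpha\mu_Y}\,\mathbb E[e^{i\alpha Y}F].$$
Differentiate in $\alpha$ and apply (5) to the new factor $Y$. The terms containing $\mu_Y$ and $\sigma_Y^2$ cancel the derivative of the prefactor, leaving
$$\partial_\alpha\Phi_F\approx\frac{iT_Y}t\,\partial_u\Phi_F+[n-1]+t^{-\epsilon}[n+2].\tag{10}$$
Here $[k]$ denotes a combination of functions $\Phi_{F'}(\alpha)$ with at most $k$ factors, with symbol coefficients of total weight $\prec1$, and $[-1]=0$. The terms in which $t^{-1}\partial_u$ falls on $\varpi$ or on the prefactor belong to the last group.

**Lemma 4.** *One has $\mathbb Ee^{iY}=e^{i\mu_Y-\sigma_Y^2/2}\big(1+O_\prec(t^{-\epsilon})\big)$.*

*Proof.* Consider only products whose points satisfy $|w_j|\ge\delta/A$. At such points $t^{-1}\partial_u\zeta$ is $t^{-\epsilon}$ times an average, so the first term on the right of (10) is of the last type.

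Let $\theta_n$ be the exponent of $\sup_{0\le\alpha\le1}|\Phi_F|$. These exponents are bounded uniformly in $n$. Integrating (10) from $0$ gives the hypothesis of (3) with $\theta=0$, so all $\Phi_F\prec1$. For $F=1$, (10) now reads $\partial_\alpha\Phi_1\prec t^{-\epsilon}$. ∎

### 3.2 Decay of the high frequencies

Let $D=-it^{-1}\partial_\tau$.

**Lemma 5.** *Fix $\nu>0$ and a smooth function $\chi$, supported in $[\nu,\infty)$ and constant near infinity. For every moment $M$ and every cutoff $\eta$,*
$$\|\chi(D)(\eta M)\|_\infty\prec t^{-\nu^2/(2\beta)}.$$

*Proof.* Put $\Lambda=\beta^{-1}\log(1/\delta)$ and
$$Y=\rho(u)\int_\delta^1\operatorname{Im}\zeta(iy)\,\frac{dy}y,\qquad\text{so that}\qquad T_Y=-\frac\rho\beta\int_\delta^1\operatorname{Re}(u+iy)^{-1/2}\,\frac{dy}y .$$
Choose the symbol $\rho=1+O(1/\Lambda)$ so that $T_Y=-\Lambda/\sqrt u$ exactly. The first term on the right of (10) is then $\Lambda D\Phi_F$.

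For $w=iy$ and $w'=-iy'$,
$$ww'W_2=\frac{2yy'}{\beta(y+y')^2}\big(1+O(y+y')\big),$$
while $ww'W_2=O(yy')$ for two points on the same side of the axis. Hence $\sigma_Y^2=\Lambda+O(1)$.

We need two facts about Fourier multipliers.

- On the range of $\chi(D)$, the operator $e^{-xD}$ has $L^\infty$ norm at most $e^{-x\nu}$ for $x\ge0$. Indeed, it coincides there with $e^{-x\nu}e^{-x|D-\nu|}$, and the last factor is convolution with a modulated Poisson kernel.
- On the functions $\eta\Phi_F$, the operator $\chi(D)$ loses at most a factor $O(\log t)$ in $L^\infty$. Indeed, frequencies above a fixed power of $t$ contribute negligibly.

Let $\theta_n$ be the exponent of
$$\sup_{0\le\alpha\le\nu}e^{-\Lambda\nu\alpha}\,\|\chi(D)(\eta\Phi_F(\alpha))\|_\infty .$$
Since $\Phi_F\prec e^{\Lambda\alpha^2/2}$, we have $\theta_n\le0$. Integrating (10) backwards from $\alpha=\nu$ gives
$$\chi(D)\eta\Phi_F(\alpha)\approx e^{-\Lambda(\nu-\alpha)D}\chi(D)\eta\Phi_F(\nu)-\int_\alpha^\nu e^{-\Lambda(\alpha'-\alpha)D}\chi(D)\big([n-1]+t^{-\epsilon}[n+2]\big)d\alpha',$$
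where the coefficients in the brackets are now cutoffs.

After multiplication by $e^{-\Lambda\nu\alpha}$, the first term is $\prec e^{-\Lambda\nu^2/2}$. By the first fact, the integral has exponent at most $\max(\max_{k<n}\theta_k,\theta^*-\epsilon)$. So (3) gives $\theta^*\le-(1-\epsilon)\nu^2/(2\beta)$. Set $\alpha=0$ and let $\epsilon\to0$. ∎

Negative frequencies obey the same bound, by complex conjugation.

### 3.3 Proof of Theorem 2

Take $\eta=1$ on the compact set under consideration. Let $\chi$ be a smooth bump supported in $(-\frac32,\frac32)$ with $\sum_q\chi(\cdot-2q)=1$, and define
$$M^{(q)}=e^{-2iqt\tau}\chi(D-2q)(\eta M).$$
Lemma 5 with $\nu=2K+\frac12$ bounds the remainder.

By Lemma 3, narrowing the bump changes $M^{(q)}$ and its derivatives negligibly. A small fixed width, together with Lemma 5, gives $M^{(q)}\prec t^{-2q^2/\beta}$. The width $t^{-1+\epsilon_0}$, together with Bernstein's inequality, extends this bound to the derivatives, since $\epsilon_0$ is arbitrary. ∎

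The same filters show that such expansions are unique up to negligible terms. Identities between moments and their derivatives can therefore be read harmonic by harmonic.

If all $|w_j|\ge\delta$, then $\partial_u^kM\prec\delta^{-k}$. In that case every harmonic with $q\neq0$ is negligible.

## 4. Details for the Section "Cumulant method"

For a set $J$ of points, let $\kappa(J)$ be the joint cumulant of the corresponding $\zeta(w_j)$. It is a polynomial in the moments. Let $\bar\kappa(J)$ be the same polynomial in their zeroth harmonics. Theorem 2 gives
$$\kappa=\bar\kappa+e^{2it\tau}\kappa^{(1)}+e^{-2it\tau}\kappa^{(-1)}+O_\prec(t^{-4/\beta}),\tag{11}$$
where $\kappa^{(\pm1)}$ are symbols of size $t^{-2/\beta}$. All terms after $\bar\kappa$ are negligible unless $\min|w_j|<\delta$.

Apply (5) to the formal series $F=\exp\sum x_j\zeta(w_j)$ and divide by $\mathbb EF$. For nonempty $J$ we obtain
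$$\begin{aligned}\kappa(\zeta,J)\approx{}&\frac{\partial_u\kappa(J)}{\beta tm}+1_{|J|=1}\,ww_1W_2\\&+\frac1{twm}\Big\{\kappa(\tilde\zeta,J)+\sum_j\kappa(\tilde\zeta_j,J\setminus j)-\tfrac12\kappa(\zeta,\zeta,J)-\tfrac12\sum_{I\subset J}\kappa(\zeta,I)\kappa(\zeta,J\setminus I)\Big\}.\end{aligned}\tag{12}$$
Equation (5) is linear in the moments, so their zeroth harmonics satisfy it too. Therefore (12) also holds for $\bar\kappa$.

**Lemma 6.** *Let $|w_1|\le\dots\le|w_n|$ and $x_j=\min(1,1/(t|w_j|))$. Then $\bar\kappa$ is a symbol of size $x_3\cdots x_n$.*

*Proof.* Call $x_3,\dots,x_n$ the *list* of the set of points. We show by induction on $d$, for all $n$ at once, that the size is at most the product of the $d$ smallest entries of the list, or of all its entries if there are fewer. Adding a point or increasing a modulus can only decrease this bound.

The cases $d=0$, $n\le2$ and $|w_n|\le1/t$ are immediate. Otherwise use (12) with $w=w_n$ and $J=\{1,\dots,n-1\}$, and let $B_d$ be the bound for $J$ at stage $d$. By monotonicity, $\partial_u\bar\kappa(J)$ and each term in braces have size $B_d$, except possibly the products with $\emptyset\ne I\ne J$.

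For such a product, the two lists together have $n-3$ entries and contain neither index $1$ nor index $2$. They are therefore obtained from the list of $J$ by replacing some entries with $x_n$. So these products also have size $B_d$.

All prefactors in (12) are $O(x_n)$, and $x_nB_d$ is the bound at stage $d+1$. ∎

**Lemma 7.** *If $n\ge2$ and all $|w_j|\ge r\ge1/t$, then $\bar\kappa-t^{2-n}w_1\cdots w_nW_n$ is a symbol of size $(tr)^{1-n}$, where*
$$W_n=\frac{\beta^{1-n}}4\,\partial_u^{n-3}\prod_{j=1}^n(-z_j)^{-3/2}\qquad(n\ge3).\tag{13}$$

*Proof.* The case $n=2$ follows from (12). For $n\ge3$, Lemma 6 bounds by $(tr)^{1-n}$ every term on the right of (12) that involves a cumulant of at least $n$ points. In the other terms we use induction on $n$. This proves the estimate, with $W_n$ given by the recursion
$$2m(z)W_n(z,J)=-\sum_{\emptyset\ne I\subsetneq J}W(z,I)W(z,J\setminus I)-\frac2\beta\sum_j\partial_{z_j}\frac{W(z,J\setminus j)-W(J)}{z-z_j}.$$
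The function $W_n$ is symmetric, being a limit of symmetric functions, and it is homogeneous of degree $3-5n/2$.

It remains to solve the recursion. The combination $W_2(z,z_j)+\beta^{-1}(z-z_j)^{-2}$ is odd in $m(z)$. By induction, so is $W_k$ for $3\le k<n$. The right side is therefore rational in $z$. It is regular at $z=z_j$, and it behaves as $\frac2{\beta z}\partial_uW(J)$ at infinity.

Hence $(-z)^{3/2}W_n$ is a polynomial in $1/z$ with constant term $\beta^{-1}\partial_uW_{n-1}(J)$. By symmetry, $W_n\prod(-z_j)^{3/2}$ is a polynomial of degree $n-3$ in the $n$ variables $1/z_j$. Each of its monomials omits a variable, so these constant terms determine it.

Formula (13) has the same constant terms, starting from $\partial_uW_2=\frac1{4\beta}(-z_1)^{-3/2}(-z_2)^{-3/2}$. ∎

## 5. Details for the Section "Amplitude of the oscillation"

Let $\xi^{(1)}(w)$ be the first harmonic of $\mathbb E\xi(u+w)$.

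**Lemma 8.** *For admissible $|w|\le\delta$,*
$$\xi^{(1)}(w)=1_{\operatorname{Im}w>0}\,S(u)\,e^{2it\sqrt u\,w}+O_\prec(t^{-2/\beta}),\tag{14}$$
*where*
$$S(u)=-2it\sqrt u\;\Gamma(1+2/\beta)\,e^{i\pi c_\beta/2}\,(8tu^{3/2})^{-2/\beta}\,(1+o(1)).\tag{15}$$

At $\beta=2$ this agrees with the term $-\cos(\frac43tu^{3/2})/(4\pi u)$ in the density given by the Airy kernel.

*Proof. Step 1: dependence on $w$.* The function $\xi^{(1)}$ is a symbol of size $t^{-2/\beta}/|w|$, and it is negligible for $|w|\ge\delta$. Since $\mathbb E\xi$ depends only on $u+w$,
$$(\partial_w-2it\sqrt u)\,\xi^{(1)}\approx\partial_u\xi^{(1)}.$$
Integrate along a segment starting at $-2i\delta$ if $\operatorname{Im}w<0$, and at $i/t$ if $\operatorname{Im}w>0$. The integrating factor is bounded in both cases. This proves (14) with $S=e^{2\sqrt u}\xi^{(1)}(i/t)$, which is a symbol of size $t^{1-2/\beta}$.

For a distribution $g$ in $u$, write $g=O_{\rm w}(B)$ if, for some $j$, its pairing with test functions $\eta$ is $O(B\|\eta\|_{C^j})$. The holomorphic function $\mathbb Es$ is $O(t/\operatorname{Im}z)$, so its boundary value differs from its value at height $t^{-A}$ by $O_{\rm w}(t^{1-A})$. After multiplication by $e^{-2it\tau}$, all harmonics but the first are weakly negligible. Therefore
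$$e^{-2it\tau}\,\mathbb Es(u+i0)=S+O_{\rm w}(t^{1/2-2/\beta}).\tag{16}$$

*Step 2: a closed equation.* Let $R(z,z')=\exp(-\int_{z'}^zs)$. This is the limit of
$$e^{Nh_N(z-z')}\prod_i\frac{b_i-z}{b_i-z'},$$
so $\mathcal D_zR=(s'(z)-s[z,z'])R$. Take $z=u-iy$ and $z'=u+iy$, where $|R|=1$, and set $V(u,y)=\mathbb ER$. Since $\partial_zR=-s(z)R$ and $\partial_{z'}R=s(z')R$, equation (4) becomes
$$\tfrac14(\partial_u+i\partial_y)^2V+t^2(u-iy)V-\frac i{\beta y}\partial_uV=0,\qquad y>0.\tag{17}$$

For $\operatorname{Im}u>0$, the product formula shows that $R$ is holomorphic in $u$ and bounded by $1$. Consequently
$$\partial_yV=-i\partial_uV+2i\,\mathbb E[R\,s(u+iy)]$$
is $O(t/\operatorname{Im}u)$ and is continuous up to $y=0$. Its boundary values form a continuous family of distributions of size $O_{\rm w}(t)$. At $y=0$ we have $V=1$ and $\partial_yV=2i\,\mathbb Es(u+i0)$.

*Step 3: Kummer's equation.* For $0\le x\le t^\epsilon$, put $v(x)=e^{-2it\tau}(V(u,x/t)-1)$. Then $v(0)=0$ and, by (16), $v'(0)=2iS/t+O_{\rm w}(t^{-1/2-2/\beta})$. Equation (17) reads
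$$v''+4\sqrt u\,v'-\frac{8\sqrt u}{\beta x}\,v=\mathcal R.\tag{18}$$
Up to a weakly negligible term, $t\mathcal R$ is a sum of differential operators in $u$, with smooth bounded coefficients, applied to $v'$, $v$, $xv$ and $v/x$.

The homogeneous solution with $v_0(0)=0$ and $v_0'(0)=1$ is
$$v_0(x)=x\,{}_1F_1\big(1-\tfrac2\beta;2;-4\sqrt u\,x\big)=\frac{(4\sqrt u\,x)^{2/\beta}}{4\sqrt u\;\Gamma(1+2/\beta)}\big(1+O(1/x)\big).\tag{19}$$

Any homogeneous solution with data $(0,1)$ at a point $x'\ge0$ is $O((1+x)^C)$ for $x\ge x'$, and so is its derivative. On $[0,1]$ this follows from $|v/x|\le\sup|v'|$ and Gronwall's inequality. For $x\ge1$, the quantity $|v+v'/(4\sqrt u)|+|v'|$ has logarithmic derivative at most $C/x$. These bounds and (19) hold for complex $u$ nearby, so they also hold for all $u$-derivatives, with the same $C$.

Suppose that $v'=O_{\rm w}(t^\theta)$ uniformly in $x$. Variation of constants in (18) then gives
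$$v'-v'(0)v_0'=O_{\rm w}(t^{\theta-1+C'\epsilon}),$$
where $C'$ depends only on $\beta$. We start from the bound of Step 2 and iterate finitely many times, using $v'(0)=O_{\rm w}(t^{\epsilon-2/\beta})$. For small $\epsilon$ this yields
$$v(t^\epsilon)=v'(0)\,v_0(t^\epsilon)+O_{\rm w}(t^{-1/2-2/\beta}).\tag{20}$$

*Step 4: matching.* At $y=\delta$, compute $R$ along the polygonal path $i\delta\to i\to-4\to-i\to-i\delta$ in the $w$-plane. Outside a negligible event,
$$R=e^{2it\tau+O(t\delta^2)}\,e^{iY},\qquad Y=i\int\zeta(w)\,\frac{dw}w .$$
The average $Y$ is real, and $\mu_Y=\pi c_\beta/2+O(\delta)$. Integrating $W_2$ in the variable $m$, with $m_\pm=m(u\pm i\delta)$, gives
$$\sigma_Y^2=-\frac2\beta\log\frac{(m_++m_-)^2}{4m_+m_-}=\frac4\beta\log\frac{2u}\delta+O(\delta).$$
By Lemma 4,
$$v(t^\epsilon)=e^{i\pi c_\beta/2}\Big(\frac\delta{2u}\Big)^{2/\beta}+O_{\rm w}(\delta^{2/\beta}t^{-\epsilon/2}).$$

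Together with (19) and (20), this gives the main term of (15) with an error $O_{\rm w}(t^{1-2/\beta-\epsilon/2})$. That error is also a symbol of size $t^{1-2/\beta}$. Testing it against a bump of unit mass and width $t^{-c}$, with $c>0$ small, shows that it is $o(t^{1-2/\beta})$ pointwise. ∎

## 6. Proof of Theorem 1

The statistic $X$ at $(u,t)$ equals $u^\gamma$ times its value at $(1,tu^{3/2})$. It is therefore enough to evaluate the final formulas at $u=1$.

Let $\mathcal C$ be the circle $|w+2|=2$, oriented counterclockwise, and set $d\Pi(w)=(-w)^{\gamma-1}dw/(2\pi i)$. Cauchy's formula gives
$$\int_{\mathcal C}\zeta\,d\Pi=\gamma\int_{-1}^u(u-b)^{\gamma-1}\Delta(b)\,db.$$
By Lemma 1, this differs from $X$ by a constant and a negligible term. Hence
$$\mathbb E[X^n]^c\approx\int_{\mathcal C^n}\kappa\;d\Pi^{\otimes n}.\tag{21}$$
Points with $|w_j|<t^{-A}$ contribute $O_\prec(t^{-A\gamma})$, and we discard them by taking $A$ large. On the rest of the contour we insert (11). Its last term contributes $O_\prec(\delta^\gamma t^{-4/\beta})$, which is $o(t^{-\gamma-2/\beta})$ for small $\epsilon$.

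*The smooth part.* Order the points by modulus. For any $a\in[0,1]$, Lemma 6 gives
$$\bar\kappa\prec\prod_{j\ge3}(t|w_j|)^{-a}.$$
Integrate successively in $w_1,w_2,\dots$. The weight $\prod_j|w_j|^{\gamma-1}\prod_{j\ge3}|w_j|^{-a}$ is integrable when $k\gamma>(k-2)a$ for $2\le k\le n$, that is, when $n\gamma>(n-2)a$. It then remains integrable with an extra factor $|w_1|^{-c}$, for small $c>0$.

Suppose first that $n\gamma>n-2$, and take $a=1$. The region $|w_1|\le t^{-1/n}$ contributes $o(t^{2-n})$, and Lemma 7 applies on its complement. Collapsing the contour gives
$$\int_{\mathcal C}w\,(-z)^{-3/2}\,d\Pi=2\,\partial_u\int_0^u\frac{(u-b)^\gamma}{\pi\sqrt b}\,db=\frac4\pi f(u).$$
By (13), the smooth part is therefore $t^{2-n}(k_n+o(1))$.

If instead $n\gamma\le n-2$, let $a$ increase to $n\gamma/(n-2)$. The smooth part is then $O_\prec(t^{-n\gamma})$, and so is $t^{2-n}k_n$. This case forces $\gamma<1$ and $n\ge5$. By hypothesis $\beta\ge1$, so $(n-1)\gamma>2\ge2/\beta$. Both quantities are thus $o(t^{-\gamma-2/\beta})$. This is the only use of the hypothesis that $\gamma\ge1$ or $\beta\ge1$.

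*The oscillating part.* The harmonic $\kappa^{(1)}$ is negligible unless some point has modulus below $\delta$. The region where a second point has modulus below $t^{-1/2}$ contributes $O_\prec(\delta^\gamma t^{-\gamma/2-2/\beta})$, which can be dropped.

There remain $n$ equal regions. In the first of them, $|w_1|<\delta$ and $|w_j|\ge t^{-1/2}$ for $j\ge2$. Take the first harmonic of (12) at each of these $n-1$ points in turn. The derivative produces a factor $2it\sqrt u$, and the terms in braces contribute $O_\prec(t^{-1/2-2/\beta})$. Thus
$$\kappa^{(1)}=w_1\xi^{(1)}(w_1)\prod_{j\ge2}\frac{2i\sqrt u}{\beta\,m(z_j)}+O_\prec(t^{-1/2-2/\beta}).$$

Set $u=1$. Each factor with $j\ge2$ integrates, up to $o(1)$, to
$$\int_{\mathcal C}\frac{2i\,d\Pi}{\beta m}=\frac{2i}{\beta\pi}\int_0^1\frac{(1-b)^{\gamma-1}}{\sqrt b}\,db=i\omega .$$
By Lemma 8, the first factor integrates, up to a relative error $o(1)$, to
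$$-\frac S{2\pi}\int_0^\infty(-iy)^\gamma e^{-2ty}\,dy\ \sim\ \frac{\Gamma(1+\gamma)\,\Gamma(1+2/\beta)}{2\pi\,(2t)^\gamma\,(8t)^{2/\beta}}\;e^{i\pi/\beta-i\pi\gamma/2}.$$
Multiply by $n(i\omega)^{n-1}e^{4it/3}$ and add the complex conjugate, which is the contribution of $\kappa^{(-1)}$. Adding the smooth part and using $\mathsf L=tX$ gives (2).

Since $\mathcal A_n>0$, the second term of (2) is $o(t^2)$ exactly when $n<2+\gamma+2/\beta$. ∎

## References

1. A. Krajenbrink and P. Le Doussal, EPL **125** (2019) 20009; arXiv:1811.00509.
2. A. Krajenbrink, P. Le Doussal and S. Prolhac, Nucl. Phys. B **936** (2018) 239; arXiv:1808.07710.
3. L.-C. Tsai, Duke Math. J. **171** (2022) 1879; arXiv:1809.03410.
4. C. Zhong, arXiv:2404.06006.
5. G. Borot and A. Guionnet, Commun. Math. Phys. **317** (2013) 447.
6. B. Collins and M. Nagatsu, arXiv:2602.04614.
7. V. Gorin and L. Zhang, arXiv:2611.05852.
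8. A. Nikeghbali, arXiv:2612.45702.
9. F. D. M. Haldane, Phys. Rev. Lett. **47** (1981) 1840.
10. P. Desrosiers and P. J. Forrester, Nucl. Phys. B **743** (2006) 307.
11. L. Dumaz and M. Malvy, arXiv:2603.15289.
12. H. Segur and M. J. Ablowitz, Physica D **3** (1981) 165.
13. J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24** (2011) 919.
14. A. Bloemendal and B. Virág, Probab. Theory Relat. Fields **156** (2013) 795.
15. O. McBryan and T. Spencer, Commun. Math. Phys. **53** (1977) 299.
16. K. Johansson, Duke Math. J. **91** (1998) 151.
17. P. Bourgade and J. Huang, arXiv:2607.07617.
18. J. Ambjørn, J. Jurkiewicz and Yu. Makeenko, Phys. Lett. B **251** (1990) 517.
19. P. Desrosiers and D.-Z. Liu, Random Matrices Theory Appl. **4** (2015) 1550007.
20. P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390** (2022) 1017; arXiv:2103.06841.
21. N. Minami, Markov Process. Relat. Fields **21** (2015) 695.
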